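\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\vtx}{vtx}

\title{A Short Proof of an $\Omega(k\log n)$ Randomized Lower Bound\\ for Finding a Tarski Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Tarski's theorem, a monotone function from the grid $\{0,1,\ldots,n-1\}^k$ to itself has a fixed point. Br\^anzei, Phillips, and Recker proved that for $n,k\ge 2$, a randomized algorithm needs $\Omega\bigl(k+\frac{k\log n}{\log k}\bigr)$ queries in expectation to find one with probability $9/10$.

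We give a short, self-contained proof of their theorem. It yields the stronger bound $\frac13 k\lfloor\log_2 n\rfloor$ for all $n\ge2$ and $k\ge1$, whose order of growth was known through the quantum adversary method. Our hard functions compare a query lexicographically with a hidden bit string and disclose nothing beyond the first wrong bit. A single pairing argument then handles the Boolean hypercube and all larger grids.
\end{abstract}

\section{Introduction}

A monotone function from a complete lattice to itself always has a fixed point \cite{Tarski}. This fact, the Knaster-Tarski theorem, gives meaning to recursive programs and provides pure equilibria in supermodular games. We are concerned with the number of function evaluations needed to locate the fixed point.

Write $\mathcal L_n^k=\{0,1,\ldots,n-1\}^k$, with $u\le v$ meaning that the inequality holds in every coordinate. Call $f:\mathcal L_n^k\to\mathcal L_n^k$ \emph{monotone} if $f(u)\le f(v)$ whenever $u\le v$. An algorithm sees $f$ only through queries, each of which names a vertex $v$ and returns $f(v)$. The \emph{randomized query complexity} is the least worst-case expected number of queries among algorithms that succeed with probability at least $9/10$ on every input.

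Iterating $f$ from the bottom vertex finds a fixed point within $k(n-1)$ queries. Br\^anzei, Phillips, and Recker \cite{BPR24} showed that on the Boolean hypercube ($n=2$) this is optimal up to a constant factor. Their main theorem is a lower bound of $\Omega\bigl(k+\frac{k\log n}{\log k}\bigr)$ on general grids. Later papers obtained stronger bounds by more involved methods. Our aim is a simpler proof.

\subsection{Our Contributions}

\begin{definition}[$TARSKI(n,k)$]
The input is a monotone function $f:\mathcal L_n^k\to\mathcal L_n^k$, accessed by queries. The required output is a vertex $v$ with $f(v)=v$.
\end{definition}

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $k\ge1$, the randomized query complexity of $TARSKI(n,k)$ is at least $\frac13 k\lfloor\log_2 n\rfloor$.
\end{theorem}

This contains the main theorem of \cite{BPR24} and its consequence for the hypercube.

\begin{corollary}[\cite{BPR24}]\label{cor:bpr}
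For $n,k\ge2$, the randomized query complexity of $TARSKI(n,k)$ is $\Omega\bigl(k+\frac{k\log n}{\log k}\bigr)$, with an absolute implied constant. For $n=2$, both the randomized and the deterministic query complexity are $\Theta(k)$.
\end{corollary}

The order $\Omega(k\log n)$ in Theorem~\ref{thm:main} is due to Li, Ma, Yang, and Zhao \cite{LMYZa}, who proved it even for quantum algorithms. Our contribution is the proof, which relies on no earlier result.

To define the hard functions, we read vertices as bit strings. Let $\ell=\lfloor\log_2n\rfloor$ and $m=k\ell$.
\begin{itemize}
\item For a vertex $v$, the string $\str(v)\in\{0,1\}^m$ lists the numbers $\min(v_1,2^\ell-1),\ldots,\min(v_k,2^\ell-1)$ in binary, using $\ell$ bits for each, most significant bit first.
\item For $x\in\{0,1\}^m$, the vertex $\vtx(x)$ has as coordinates the $k$ consecutive $\ell$-bit blocks of $x$, read in binary. Thus $\str(\vtx(x))=x$.
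\end{itemize}
On the hypercube both maps are the identity. We write $x_{<i}$ for the prefix $x_1\cdots x_{i-1}$, which is empty when $i=1$, and $\prec$ for the lexicographic order on strings of equal length.

\begin{definition}[Set of functions $\mathcal G_n^k$]\label{def:G}
For $a\in\{0,1\}^m$, let $g^a:\{0,1\}^m\to\{0,1\}^m$ have $i$-th bit
\begin{equation}\label{eq:def}
g^a_i(x)=\begin{cases}
0 & \text{if } x_{<i}\prec a_{<i},\\
a_i & \text{if } x_{<i}= a_{<i},\\
1 & \text{if } x_{<i}\succ a_{<i}.
\end{cases}
\end{equation}
Set $f^a=\vtx\circ\, g^a\circ\str$ and $\mathcal G_n^k=\{f^a\mid a\in\{0,1\}^m\}$.
\end{definition}

In words, $g^a$ corrects the first wrong bit of $x$ and copies the wrong value into all later positions; see Figure~\ref{fig:example}. An algorithm learns nothing about $a_i$ until it submits a query whose first $i-1$ bits are right. Half of the time that query is wrong at bit $i$ and gets no further. So each of the $m$ bits costs about half a query.

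\begin{figure}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$v$ & $x=\str(v)$ & $g^a(x)$ & $f^a(v)$\\
\hline
$(3,6)$ & $\underline{0}11\;110$ & $100\;000$ & $(4,0)$\\
$(4,7)$ & $10\underline{0}\;111$ & $101\;000$ & $(5,0)$\\
$(5,2)$ & $101\;010$ & $101\;010$ & $(5,2)$\\
$(5,6)$ & $101\;\underline{1}10$ & $101\;011$ & $(5,3)$\\
$(6,0)$ & $1\underline{1}0\;000$ & $101\;111$ & $(5,7)$\\
\hline
\end{tabular}
\caption{Five values of $f^a$ for $n=8$, $k=2$, and $a=101\,010$. The first wrong bit of each query is underlined. As the queries increase lexicographically, the answers are nondecreasing in every bit.}
\label{fig:example}
\end{figure}

\subsection{Related Work}

\paragraph{Earlier proofs.}
The functions in \cite{BPR24} move two coordinates by one step each: the first that is too low and the first that is too high. The two terms of the bound are proved separately. The term $k$ needs an inductive description of the algorithm's knowledge, a tail bound on its progress, and a reduction from the hypercube to the grid. The other term comes from counting the leaves of a decision tree. That family can be solved with $O(k+n)$ queries, so it cannot give Theorem~\ref{thm:main}. We take from \cite{BPR24} the idea of correcting the first error, and the clamping of coordinates used in $\str$.

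The proof in \cite{LMYZa} projects the grid onto a hidden monotone path whose steps have $\Theta(\log n)$ different lengths. The steps are ordered by a weighted random process, designed so that the chance of a query being informative decays geometrically along the path. The spectral adversary method then gives the bound. In our family, independent uniform bits take the place of that process.

\paragraph{The closest construction.}
Definition~\ref{def:G} is closest to the chain constructor of Li, Ma, Yang, and Zhao \cite[Definition 3.1]{LMYZb}, which they use to prove a quantum lower bound of $\Omega(k\log^2n)$ for $k\ge4$. It places several instances in a row, answers the first unsolved one, and pads all later blocks with the bottom or the top element. Our functions follow the same pattern. Their padding rule requires the possible fixed points of a block to form an antichain. Their argument therefore combines a lower bound for a base family, a dimension-doubling transformation that creates the antichain, and a composition theorem.

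Two changes let us dispense with these steps. We pad according to the lexicographic comparison with the hidden string, so no antichain is needed. We also chain individual bits, including those within one coordinate, so the factors $k$ and $\log n$ come from the same argument.

\paragraph{Other bounds for Tarski fixed points.}
The herringbone functions of \cite{EPRY} give a randomized lower bound of $\Omega(\log^2n)$ in two dimensions. They were generalized in \cite{BPR25} to give $\Omega(k\log^2n/\log k)$ for $n,k\ge2$. For fixed $k\ge3$, the deterministic query complexity is now known to be $(\log n)^{\Theta(\log k)}$ \cite{CGLRY}; see \cite{LW,LMYZb} for concurrent lower bounds.

\paragraph{Guessing a string from its prefixes.}
An answer of $g^a$ is determined by the query and the length of its longest common prefix with $a$. Finding an $m$-bit string from such lengths is the \textsc{LeadingOnes} problem with a known bit order, whose black-box complexity is $m/2\pm o(m)$ by Droste, Jansen, and Wegener \cite{DJW}. Section~\ref{sec:lower} is a version of the familiar half-a-query-per-bit argument for that problem, written out for algorithms that may err.

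\section{Properties of the family of functions $\mathcal G_n^k$}

Fix $a\in\{0,1\}^m$. We check that $f^a$ is a valid input, find its fixed point, and show what its answers hide.

\begin{lemma}\label{lem:monotone}
The function $f^a$ is monotone.
\end{lemma}
\begin{proof}
Let $u\le v$. Each block of $\str(u)$ is at most the corresponding block of $\str(v)$ as a number. Hence $\str(u)\preceq\str(v)$, and so $\str(u)_{<i}\preceq\str(v)_{<i}$ for every $i$. Since $0\le a_i\le1$, equation \eqref{eq:def} gives $g_i^a(\str(u))\le g_i^a(\str(v))$ for every $i$. Raising bits cannot lower a binary number, so $f^a(u)\le f^a(v)$.
\end{proof}

\begin{lemma}\label{lem:fixed}
The only fixed point of $f^a$ is $\vtx(a)$.
\end{lemma}
\begin{proof}
Since $g^a(a)=a$, the vertex $\vtx(a)$ is fixed. Conversely, if $f^a(v)=v$, then $x=\str(v)$ satisfies $g^a(x)=x$. By \eqref{eq:def}, $x_{<i}=a_{<i}$ then implies $x_i=a_i$. So $x=a$ by induction, and $v=f^a(v)=\vtx(a)$.
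\end{proof}

\begin{lemma}\label{lem:hide}
If $\str(v)_{<i}\ne a_{<i}$, then flipping the $i$-th bit of $a$ does not change $f^a(v)$.
\end{lemma}
\begin{proof}
Let $j<i$ be the first position where $x=\str(v)$ differs from $a$. This position decides the comparison in \eqref{eq:def} for all later bits, so $g^a(x)=a_1\cdots a_j\,x_j\cdots x_j$. Flipping $a_i$ changes neither $j$ nor this string.
\end{proof}

\section{Lower bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take an algorithm that succeeds with probability at least $9/10$ on every monotone function. Run it on $f^a$ for a uniformly random $a\in\{0,1\}^m$, and let $Q$ be its number of queries. By Lemmas~\ref{lem:monotone} and~\ref{lem:fixed}, it outputs $\vtx(a)$ with probability at least $9/10$.

Call the queries and the final output \emph{guesses}. For $1\le i\le m$, a guess $v$ \emph{reaches} $i$ if $\str(v)_{<i}=a_{<i}$. It \emph{stops at} $i$ if in addition $\str(v)_i\ne a_i$. Each guess stops at no more than one position. A correct output reaches every position and stops at none.

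Fix $i$ and the algorithm's coins, and pair each string $a$ with the string $a'$ obtained by flipping bit $i$. Reaching $i$ means the same for $a$ and $a'$. By Lemma~\ref{lem:hide}, the runs on $f^a$ and $f^{a'}$ receive the same answers until a guess reaches $i$. So either neither run reaches $i$, or both first reach it with the same guess, and that guess stops at $i$ in exactly one of the two runs. Averaging over the pairs and the coins gives
\[
\Pr[\text{some guess stops at } i]\;\ge\;\frac12\Pr[\text{some guess reaches } i]\;\ge\;\frac9{20}.
\]
The number of positions at which some guess stops is at most $Q$ if the algorithm succeeds, and at most $Q+1$ otherwise. Summing over $i$ therefore gives $9m/20\le\mathbb E[Q]+1/10$. Since $m\ge1$,
\[
\mathbb E[Q]\;\ge\;\frac{9m-2}{20}\;\ge\;\frac m3 .
\]
Hence for some $a$, the expected number of queries on $f^a$ is at least $m/3=\frac13k\lfloor\log_2n\rfloor$.
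\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bpr}]
For $n,k\ge2$ we have $1+\frac{\log n}{\log k}\le1+\log_2n\le\ell+2\le3\ell$. So the bound $k\ell/3$ of Theorem~\ref{thm:main} is at least $\frac19\bigl(k+\frac{k\log n}{\log k}\bigr)$.

For $n=2$, the sequence $\mathbf 0,f(\mathbf 0),f(f(\mathbf 0)),\ldots$ is nondecreasing by monotonicity and can increase at most $k$ times. Thus $k$ deterministic queries find a fixed point, which matches the lower bound $k/3$ up to a constant factor.
\end{proof}

\section{Upper bound for the family of functions $\mathcal G_n^k$}

No analysis of this family can improve Theorem~\ref{thm:main} by more than a factor of $3$.

\begin{proposition}\label{prop:upper}
On inputs from $\mathcal G_n^k$, a deterministic algorithm finds the fixed point with $k\lfloor\log_2n\rfloor$ queries.
\end{proposition}
\begin{proof}
For $i=1,\ldots,m$, having learned $a_{<i}$, query $v=\vtx(a_1\cdots a_{i-1}0\cdots0)$. By \eqref{eq:def}, the $i$-th bit of $\str(f^a(v))$ is $a_i$. Finally, output $\vtx(a)$.
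\end{proof}

\section{Discussion}

The function $g^a$ turns lexicographic inequalities into bitwise ones. However the $m$ bits are grouped into consecutive blocks, the resulting grid order lies between these two orders. This is why one argument covers everything from binary search ($k=1$) to the hypercube ($n=2$). By Proposition~\ref{prop:upper}, the bound $\Omega(k\log^2n)$ of \cite{LMYZb} needs other functions, and we do not know whether its randomized version has an equally short proof.

\end{document}
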